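# THE EXACT RATE OF PARAMETERIZED THREE-OPERATOR SPLITTING FOR RANK-ONE RECOVERY WITH ONE MISSING ENTRY, AND UNIVERSALITY UNDER GENERAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the parameterized three-operator splitting algorithm of Miao, Tang, and Wang can converge on their low-rank matrix recovery model. The data may be noisy, the regularization parameter $\lambda>0$ is arbitrary, and the algorithm parameters satisfy $1<\alpha\le 2$ and $0<\gamma(1+\lambda)<\alpha-1$. For rank one and $n\times n$ data with one missing entry, $n\geq2$, every run has error $O(t^{-1/(2n-2)})$. An explicit instance attains this rate from almost every starting point. For general sampling, the rank-one model is universal: every nonempty real projective algebraic set is homeomorphic to a solution set, and for rational $\lambda$ the decision problem is $\exists\mathbb R$-complete. The same construction shows that, for fixed rank, the worst-case rate exponent is $2^{-\Theta(n)}$.

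**Keywords.** Kurdyka–Łojasiewicz exponent; Low-rank matrix recovery; Lower bound; Three-operator splitting algorithm; Universality.

## 1. Introduction

The subject of this paper is the regularized low-rank matrix recovery problem
$$\min_{X\in\mathscr C(r)} f(X):=\frac12\|\mathscr P_\Omega(X-M)\|^2+\frac\lambda2\|X\|^2, \tag{1.1}$$
where $\mathscr C(r)$ is the set of real matrices of a given size and of rank at most $r$, the operator $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero, and $\lambda>0$. The function $f$ is strongly convex, with condition number at most $1+1/\lambda$. When no entry is missing, one singular value decomposition solves (1.1).

Davis and Yin [2] introduced three-operator splitting for monotone inclusions, and Bian and Zhang [3] analyzed it for non-convex minimization. Miao, Tang, and Wang [1] studied a version with an additional parameter $\alpha$. For (1.1), their iteration is
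$$\begin{cases}U^{t+1}=(I+\gamma\mathscr P_\Omega)^{-1}(X^t+\gamma\mathscr P_\Omega M),\\[2pt] V^{t+1}\in\mathscr P_r\Big(\dfrac{(\alpha-\gamma\lambda)U^{t+1}-X^t}{\alpha-1}\Big),\\[2pt] X^{t+1}=X^t+V^{t+1}-U^{t+1},\end{cases}\tag{1.2}$$
where $\mathscr P_r$ is the projection onto $\mathscr C(r)$. Their convergence theorem uses the Kurdyka–Łojasiewicz (KL) property and gives no rate. For related schemes, Alcantara et al. [4] bounded a stationarity measure, and Dao et al. [5] obtained rates for the iterates in terms of a KL exponent, as in Attouch and Bolte [6].

Yu et al. [7] used the effective Łojasiewicz inequality of D'Acunto and Kurdyka [8] to obtain a KL exponent $1-2^{-O(n^2)}$ for $n\times n$ rank-constrained least squares. Tao et al. [9] obtained the exponent $1/2$ for a regularized factorization under additional assumptions. Josz and Ouyang [10] and Elhishi et al. [11] computed exponents for matrix factorization and deep matrix factorization. Gillis and Glineur [12] proved that rank-one approximation with weights or missing data is NP-hard. These results leave open how slow (1.2) can actually be.

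We prove the following for every $\lambda>0$, with $1<\alpha\le2$ and $0<\gamma(1+\lambda)<\alpha-1$.

1. For $r=1$, size $n\times n$ with $n\ge2$, and one missing entry, the worst-case KL exponent is exactly $1-\frac1{2n}$. The worst-case error of (1.2) has exact order $t^{-1/(2n-2)}$. A single instance attains it for all these parameters and almost every $X^0$ (Theorems 3.2 and 4.1).
2. With general $\Omega$, the rank-one model encodes every system of homogeneous quadratic equations. For rational $\lambda$, its decision problem is complete for the existential theory of the reals, $\exists\mathbb R$ (Theorem 4.2).
3. For fixed $r$ and general $\Omega$, the worst-case error on $n\times n$ instances is $t^{-2^{-\Theta(n)}}$. The lower bound holds for almost every start in an open set (Theorems 3.2 and 4.3).

Several tools are borrowed. The interpretation of the iteration as a gradient method on an envelope follows Liu and Yin [13], and the treatment of smooth saddle points follows [13, 14]. Treating missing entries as variables is standard [15], as is the use of repeated squaring to produce flat minima [16]. The proof of Theorem 3.3 is an elementary form of center manifold reduction [17]. The main new ingredients are Lemma 3.2, the Chebyshev instance of Section 4.1, and the identity in Lemma 4.2.

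Section 2 fixes notation and recalls known results. Section 3 proves the upper bounds and describes the iteration near a degenerate minimizer. Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and
$$\rho=1+\lambda,\qquad B=\mathscr P_\Omega M.$$
Positive constants $c,C$ may depend on the instance, the parameters, and the run. We write $a\asymp b$ if $cb\le a\le Cb$. Null sets refer to Lebesgue measure.

**Lemma 2.1.** (See [18].)

(i) *The elements $V$ of $\mathscr P_r(Y)$ are the truncated singular value decompositions of $Y$. In particular, $(Y-V)V^T=0$ and $V^T(Y-V)=0$.*

(ii) *If $\sigma_r(Y)>\sigma_{r+1}(Y)$, then $\mathscr P_r$ is single-valued and analytic near $Y$. On the manifold of rank-$r$ matrices, $\|\cdot-Y\|^2$ has positive definite Hessian at $\mathscr P_r(Y)$.*

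(iii) *Let $Y=\sum_j\sigma_ju^j(v^j)^T$ be square with $\sigma_1>\sigma_2$. Near $Y$, the map $\mathscr P_1$ is the gradient of the convex function $\sigma_1^2/2$. Its derivative $\Pi$ has eigenvalue $1$ on $u^1(v^1)^T$, eigenvalue $\sigma_1/(\sigma_1\mp\sigma_j)$ on $u^1(v^j)^T\pm u^j(v^1)^T$, and eigenvalue $0$ on $u^i(v^j)^T$, where $i,j\ge2$.*

**Definition 2.1.** Let $Q_c,Q_r$ be the orthogonal projectors onto the column and row spaces of $X$, and put $\eta(X)=\|Q_c\nabla f(X)\|+\|\nabla f(X)Q_r\|$. An instance satisfies $(\mathrm L_p)$ if, near every $\bar X\in\mathscr C(r)$ with $\eta(\bar X)=0$,
$$|f(X)-f(\bar X)|\le C\eta(X)^{p/(p-1)},\qquad X\in\mathscr C(r).$$

At matrices of rank $r$, $\eta$ is comparable to the norm of the Riemannian gradient of $f$. There $(\mathrm L_p)$ is the KL inequality with exponent $1-1/p$.

**Definition 2.2.** Let $\phi$ be analytic on an analytic submanifold of a Euclidean space, and let $p\ge4$ be even. A local minimizer $x^*$ has *type $p$* if the Hessian at $x^*$ has a one-dimensional kernel and
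$$K:=\liminf_{x\to x^*}\frac{\phi(x)-\phi(x^*)}{\|x-x^*\|^p}\in(0,\infty).$$

At such a point, take a chart $(s,y)$ whose $s$-axis is tangent to the kernel. The implicit function theorem gives $y(s)=O(s^2)$ with $\nabla_y\phi(s,y(s))=0$. With $\phi_0(s)=\phi(s,y(s))$, we have
$$\phi(s,y)-\phi_0(s)\asymp\|y-y(s)\|^2,\qquad \phi_0(s)-\phi(x^*)\asymp s^p.\tag{2.1}$$
In orthonormal coordinates on a Euclidean space, the coefficient of $s^p$ in $\phi_0$ is $K$. Along the curve $y=y(s)$ the gradient has order $|s|^{p-1}$, so no KL exponent below $1-1/p$ is valid at $x^*$.

**Lemma 2.2.** *Let $h(a,b)$ be analytic, with $\nabla_bh=0$ and $\nabla^2_{bb}h\succ0$ at $(a^*,b^*)$. Let $b(a)$ be the nearby minimizer in $b$, and put $\phi(a)=h(a,b(a))$. Then $h$ has type $p$ at $(a^*,b^*)$ if and only if $\phi$ has type $p$ at $a^*$.*

*Proof.* In the coordinates $a$ and $b'=b-b(a)$, we have $h-\phi(a)\asymp\|b'\|^2$. Hence the Hessian kernels have the same dimension, and the growth conditions are equivalent. □

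**Lemma 2.3.**

(i) (Rellich; see [19, Chapter II].) *A real analytic family of symmetric matrices in one real variable locally has analytic eigenvalues and an analytic orthonormal eigenbasis.*

(ii) ([8].) *If $g$ is a quartic polynomial on $\mathbb R^k$ and $p=4\cdot9^{k-1}$, then $|g(x)-g(\bar x)|\le C\|\nabla g(x)\|^{p/(p-1)}$ near every $\bar x$.*

(iii) ([20, Theorem III.7].) *Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of that point form a null set.*

## 3. The Algorithm and Its Rate of Convergence

### 3.1. The iteration for matrix recovery

**Assumption 3.1.** $\lambda>0$, $1<\alpha\le2$, and $0<\gamma(1+\lambda)<\alpha-1$.

Put
$$\delta=\frac\gamma{\alpha-1},\qquad W=I-\delta(\lambda I+\mathscr P_\Omega),\qquad R=(I+\gamma\mathscr P_\Omega)^{-1}.$$
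The operators $W$ and $R$ act entrywise, and $0\prec(1-\delta\rho)I\preceq W\preceq I$. Substituting $X^{t-1}=U^t+\gamma\mathscr P_\Omega(U^t-M)$ in (1.2) gives
$$V^t\in\mathscr P_r(\hat Y(U^t)),\qquad U^{t+1}=U^t+R(V^t-U^t),\tag{3.1}$$
where $\hat Y(U)=U-\delta\nabla f(U)=WU+\delta B$. The map $X^0\mapsto U^1$ is an affine bijection.

**Remark 3.1.** (i) The condition $\Lambda(\gamma)>0$ of [1], with the constants $L=1$, $l=0$, $\beta=\lambda$ used there for (1.1), implies the step-size bound in Assumption 3.1.

(ii) Iteration (1.2) results from subtracting $\frac{2-\alpha}{2\gamma}\|\cdot\|^2$ from the indicator of $\mathscr C(r)$, as in [1, Section 4.1]. Without that correction, the algorithm of [1] is (1.2) with $(\alpha,\lambda)$ replaced by $(2,\lambda+\frac{2-\alpha}{\gamma})$. This replacement preserves Assumption 3.1, so our results then apply to the modified model.

### 3.2. Rate analysis

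We use the energy function
$$\theta(U)=\min_{V\in\mathscr C(r)}\Big\{f(V)+\frac1{2\delta}\langle V-U,W(V-U)\rangle\Big\}.\tag{3.2}$$
The expression in braces equals $\frac1{2\delta}\|V-\hat Y(U)\|^2$ plus a term independent of $V$. Thus $V^t$ attains the minimum at $U^t$. Write $r_t=\|V^t-U^t\|$.

**Lemma 3.1.** *(Descent) Under Assumption 3.1,*
$$\theta(U^{t+1})\le\theta(U^t)-cr_t^2,\qquad\eta(V^t)\le 2r_t/\delta.$$

*Proof.* By (3.1), $U^{t+1}-V^t=\frac\gamma{1+\gamma}\mathscr P_\Omega(U^t-V^t)$. Using $V^t$ as a candidate in $\theta(U^{t+1})$ gives the first inequality, with $c=\frac{1-\delta\rho}{2\delta}\big(1-\frac{\gamma^2}{(1+\gamma)^2}\big)$. The second follows from Lemma 2.1(i) and the identity
$$\delta\nabla f(V^t)=W(U^t-V^t)-(\hat Y(U^t)-V^t).\qquad\square$$

**Theorem 3.1.** *(Rate from the exponent) Suppose that Assumption 3.1 and $(\mathrm L_p)$ hold, with $p>2$. Then $U^t$ and $V^t$ converge to a point $\bar X\in\mathscr P_r(\hat Y(\bar X))$, and $\|V^t-\bar X\|=O(t^{-1/(p-2)})$.*

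*Proof.* By Lemma 3.1, $\theta(U^t)$ decreases to some $\theta_\infty\ge0$, and $r_t\to0$. The iterates are bounded because $f(V^t)\le\theta(U^1)$. Each cluster point satisfies $\bar X\in\mathscr P_r(\hat Y(\bar X))$, $\eta(\bar X)=0$, and $f(\bar X)=\theta_\infty$.

Cover the cluster set by finitely many neighborhoods from $(\mathrm L_p)$. For large $t$,
$$e_t:=\theta(U^t)-\theta_\infty\le|f(V^t)-\theta_\infty|+Cr_t^2\le Cr_t^{p/(p-1)}.$$
Hence $e_t-e_{t+1}\ge ce_t^{2-2/p}$. While $e_t$ stays positive, $e_t^{-(p-2)/p}$ therefore increases by at least a constant per step. Thus $e_t=O(t^{-p/(p-2)})$, and Cauchy–Schwarz gives
$$\sum_{k=t}^{2t-1}r_k\le C(te_t)^{1/2}=O(t^{-1/(p-2)}).$$
Since $\|U^{k+1}-U^k\|\le r_k$, summation over dyadic blocks finishes the proof. □

The next lemma handles critical points at which singular values coincide.

**Lemma 3.2.** *Let $A(z)$ be a real analytic family of symmetric matrices whose determinant vanishes at $\bar z$ to order at most $p=2n$. Then, for $z$ near $\bar z$ and all unit vectors $w$,*
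$$|w^TA(z)w|\le C\,\Gamma^{p/(p-1)},\qquad\text{where }\ \Gamma=\|A(z)w\|+|w^TA'(z)w|.$$

*Proof.* Write $A(z)=O(z)\operatorname{diag}(d_i(z))O(z)^T$ as in Lemma 2.3(i). Put $\zeta=z-\bar z$, $\omega=O(z)^Tw$, and $\tau_i=\omega_i^2|d_i|$. Let $m_i\ge0$ be the order of $d_i$ at $\bar z$, so that $\sum_im_i\le p$. The quantity $\Gamma$ is bounded. The terms of $w^TA'w$ that contain $O'$ are bounded by $C\|Aw\|$. Therefore
$$\tau_i\le|\omega_id_i|\le\Gamma,\qquad\Big|\sum_i\omega_i^2d_i'\Big|\le C\Gamma.\tag{3.3}$$

First, we claim that
$$|\zeta|^{p-1}\le C\Gamma.\tag{3.4}$$
Choose $i$ with $|\omega_i|$ largest. If $m_i\le p-1$, the claim follows from $|\omega_id_i|\le\Gamma$. If $m_i=p$, then all other $m_j$ vanish, so $|\omega_j|\le C\Gamma$ for $j\ne i$. The second estimate in (3.3) then gives $|d_i'|\le C\Gamma$, which is (3.4).

Second, we claim that
$$m_i<m_j\quad\Longrightarrow\quad\tau:=\min\{\tau_i,\tau_j\}\le C\Gamma^{p/(p-1)}.\tag{3.5}$$
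Indeed, $\tau\le C|\zeta|^{m_j}$, and so
$$\Gamma^2\ge\tau_i|d_i|\ge c\tau|\zeta|^{m_i}\ge c\tau^{1+m_i/m_j}.$$
It remains to check that $m_i/m_j\le1-1/n$. If $m_j-m_i\ge2$, this follows from $m_j\le2n$. If $m_j-m_i=1$, then $2m_j-1\le2n$, so $m_j\le n$, and it follows again.

Finally, take an index with the largest $\tau_i$, and let $m$ be its order. If $m=0$, then $|w^TAw|\le C\Gamma^2$. If $m\ge1$, use
$$m\,w^TAw=\zeta\sum_i\omega_i^2d_i'+\sum_i\omega_i^2(md_i-\zeta d_i').$$
The first term and the summands with $m_i=m$ are $O(|\zeta|\Gamma)$, which (3.4) controls. The remaining summands are $O(\tau_i)$, which (3.5) controls. □

**Theorem 3.2.** *(Upper bounds) Consider an $n\times n$ instance of (1.1), $n\ge2$.*

(i) *If $r=1$ and exactly one entry is missing, then $(\mathrm L_p)$ holds with $p=2n$.*

(ii) *For every $r$ and $\Omega$, $(\mathrm L_p)$ holds with $p=4\cdot9^{2nr-1}$.*

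*In either case, under Assumption 3.1, every run converges with error $O(t^{-1/(p-2)})$.*

*Proof.* (i) Let the missing position be $(1,1)$, and put $E=e_1e_1^T$. For $X=\kappa uv^T$, with $\kappa>0$ and unit vectors $u,v$, define
$$z=X_{11},\quad Y=B+zE,\quad\mathcal Y(z)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\quad w=\frac1{\sqrt2}\binom uv,\quad\nu=w^T\mathcal Y(z)w.$$
Write $\eta=\eta(X)$. Since $\nabla f(X)=\rho X-Y$ and $f(X)=\frac12\|X-Y\|^2+\frac\lambda2\|X\|^2$, we have
$$|\nu-\rho\kappa|\le\|(\mathcal Y(z)-\rho\kappa I)w\|\le\eta,\qquad 2\rho f(X)=\rho\|B\|^2+\rho z^2-\nu^2+(\rho\kappa-\nu)^2.\tag{3.6}$$

Suppose first that $\bar X=0$. For small $\kappa$, the distance from $\rho\kappa$ to the spectrum of $\mathcal Y(0)$ is at least $\rho\kappa$. Since $|z|\le\kappa$, we obtain $\eta\ge\lambda\kappa$. Then (3.6) gives $|f(X)-f(0)|\le C\eta^2$.

Now let $\bar X\ne0$ and $\eta(\bar X)=0$. The corresponding values satisfy $\bar\nu=\rho\bar\kappa>0$. Put
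$$S(z)=\big(\bar\nu^2+\rho(z^2-\bar z^2)\big)^{1/2},\qquad A(z)=S(z)I-\mathcal Y(z),\qquad g=w^TA(z)w=S(z)-\nu.$$
By (3.6), $|f(X)-f(\bar X)|\le C(|g|+\eta^2)$. Moreover,
$$\|A(z)w\|\le|g|+2\eta,\qquad w^TA'(z)w=u_1v_1\frac{\rho\kappa-S(z)}{S(z)}=O(|g|+\eta).$$
The function $\det A(z)=\det(S(z)^2I-YY^T)$ is a polynomial of degree $2n$, with leading coefficient $\det(\rho I-EE^T)=\lambda\rho^{n-1}\ne0$. Lemma 3.2 gives $|g|\le C(|g|+\eta)^{p/(p-1)}$. Since $g\to0$ as $X\to\bar X$, the contribution of $g$ on the right can be absorbed on the left. This proves $(\mathrm L_{2n})$.

(ii) Factor $X=L_1L_2^T$ by splitting its singular values equally between two $n\times r$ factors. For bounded $X$, the gradient of the quartic $f(L_1L_2^T)$ at these factors has norm at most $C\eta(X)$. As $X\to\bar X$, the factors approach a compact set of factorizations of $\bar X$. Apply Lemma 2.3(ii) on a finite cover of that set.

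The rates follow from Theorem 3.1. □

A KL exponent alone gives no lower bound for the iterates. The following theorem supplies one.

**Theorem 3.3.** *(Exact local rate) Let Assumption 3.1 hold. Suppose that (1.1) has a unique minimizer $X^*$, of rank $r$ and of type $p$ on the rank-$r$ manifold. Let $K$ be as in Definition 2.2, let the unit matrix $D$ span the Hessian kernel, and put $N=\delta^{-1}R^{-1}W$. Then, for almost every $U^1$ in a neighborhood of $X^*$,*
$$\lim_{t\to\infty}t\,\|V^t-X^*\|^{p-2}=\frac{\langle D,ND\rangle}{p(p-2)K}.\tag{3.7}$$

*Proof. Step 1: the energy has type $p$.* Since $\nabla^2f\preceq\rho I$ and $X^*$ is optimal, $X^*\in\mathscr P_r(X^*-\nabla f(X^*)/\rho)$. As $\delta\rho<1$, the matrix $\hat Y(X^*)$ has $\sigma_r>\sigma_{r+1}$, and its projection is $X^*$. Apply Lemma 2.2 to the expression in (3.2), eliminating $U$ and $V$ in turn. It follows that $\theta$ is analytic near $X^*$ and has type $p$ there.

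Since $\theta\le f$ on $\mathscr C(r)$, with equality at $X^*$, the kernel direction of $\theta$ is $D$, and its constant is at most $K$. Along a sequence realizing that constant, the minimizer $V$ in (3.2) satisfies $\|V-U\|=O(\|U-X^*\|^{p/2})$ and $f(V)\le\theta(U)$. Hence the constant equals $K$.

*Step 2: local coordinates.* Near $X^*$ we have $\nabla\theta(U)=W(U-V)/\delta$, so (3.1) becomes
$$U^{t+1}=U^t-N^{-1}\nabla\theta(U^t).$$
The function $\theta(U)-\langle U,WU\rangle/(2\delta)$ is a minimum of affine functions. Therefore $\nabla^2\theta\preceq W/\delta\preceq N$.

Use coordinates $(s,y)$ as in (2.1), orthonormal for $\langle\cdot,N\cdot\rangle$, and put $w=y-y(s)$. Then
$$\theta_0'(s)=pK's^{p-1}+O(s^p),\qquad K'=K\langle D,ND\rangle^{-p/2}.$$
One step $(s,w)\mapsto(s_+,w_+)$ has derivative $\operatorname{diag}(1,H)$ at the origin, where $H$ has operator norm $q<1$. It sends $(s,0)$ to $(s-\theta_0'(s),\,y(s)-y(s_+))$. Fix $0<\epsilon<(1-q)/4$. On a small ball,
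$$|s_+-s+\theta_0'(s)|\le C(|s|+\|w\|)\|w\|,\qquad\|w_+\|\le(q+\epsilon)\|w\|+\epsilon|\theta_0'(s)|.\tag{3.8}$$
By descent, coercivity of $f$, and uniqueness of $X^*$, all runs starting sufficiently near $X^*$ stay in a smaller concentric ball. They converge to the origin, which is the only critical point of $\theta$ there.

*Step 3: slow orbits.* Consider the region where $s\ne0$ and $\|w\|\le|\theta_0'(s)|$. In it, $s_+/s=1+O(s^{p-2})$. If the ball is small enough, then
$$\|w_+\|\le(q+2\epsilon)|\theta_0'(s)|\le|\theta_0'(s_+)|.$$
So an orbit that enters the region stays in it. By (3.8), $s_{t+1}=s_t-(1+o(1))pK's_t^{p-1}$, whence
$$s_{t+1}^{2-p}-s_t^{2-p}\to p(p-2)K'.$$
Also $\|U^t-X^*\|\sim|s_t|\langle D,ND\rangle^{-1/2}$ and $r_t\asymp|s_t|^{p-1}$. This gives (3.7).

*Step 4: the other orbits.* If an orbit never enters the region, then $|\theta_0'(s_t)|\le\|w_t\|$ for all $t$. By (3.8), both $\|w_t\|$ and $|s_{t+1}-s_t|$ are $O((q+2\epsilon)^t)$. Hence so is $|s_t|$.

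Suppose that two such orbits start with the same $w$ and different $s$. On a sufficiently small ball, their differences satisfy
$$|\Delta s_+|\ge|\Delta s|-\epsilon(|\Delta s|+\|\Delta w\|),\qquad\|\Delta w_+\|\le q\|\Delta w\|+\epsilon(|\Delta s|+\|\Delta w\|).$$
Thus $\|\Delta w_t\|\le|\Delta s_t|$ persists, and $|\Delta s_t|\ge c(1-2\epsilon)^t$. This contradicts $q+2\epsilon<1-2\epsilon$. The exceptional starting points therefore form a Borel set that meets each line $w=\text{const}$ at most once. By Fubini's theorem, it is null. □

**Remark 3.2.** The parameters enter (3.7) only through $N$, and $\gamma N\to(\alpha-1)I$ as $\gamma\to0$. For small $\gamma$, passing from $\alpha=2$ to $\alpha=1.6$ thus multiplies the asymptotic iteration count by about $0.6$ and leaves the exponent unchanged. The same ratio appears, on different data, in [1, Table 3].

## 4. Worst-Case Examples

For $Z$ supported outside $\Omega$, put $Y=B+Z$ and
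$$\varphi(Z)=\frac12\|Y\|^2-\frac1{2\rho}\sum_{i\le r}\sigma_i(Y)^2.$$

**Lemma 4.1.** *The following statements are equivalent.*

(a) *Problem (1.1) has a unique minimizer, of rank $r$ and type $p$.*

(b) *The function $\varphi$ has a unique minimizer $Z^*$, we have $\sigma_r(B+Z^*)>\sigma_{r+1}(B+Z^*)$, and $Z^*$ has type $p$.*

*In that case, the minimizer of (1.1) is $\mathscr P_r(B+Z^*)/\rho$.*

*Proof.* Consider
$$h(Z,X)=\tfrac12\|X-Y\|^2+\tfrac\lambda2\|X\|^2=\tfrac\rho2\|X-Y/\rho\|^2+\tfrac\lambda{2\rho}\|Y\|^2.$$
Minimization in $Z$ gives $f(X)$, attained at $Z=X-\mathscr P_\Omega X$. Minimization in $X\in\mathscr C(r)$ gives $\varphi(Z)$, attained on $\mathscr P_r(Y)/\rho$. This set is a single matrix of rank $r$ exactly when $\sigma_r(Y)>\sigma_{r+1}(Y)$. Now apply Lemma 2.1(ii) and Lemma 2.2 to both eliminations. □

### 4.1. One missing entry

**Theorem 4.1.** *(Sharpness) Let $n\ge2$, $\lambda>0$, and $r=1$, and let only the entry $(1,1)$ be missing. There is an $n\times n$ instance whose unique minimizer $X^*$ has type $2n$. For every $(\alpha,\gamma)$ satisfying Assumption 3.1 and almost every $X^0\in\mathbb R^{n\times n}$, formula (3.7) holds with $p=2n$. In particular,*
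$$\|V^t-X^*\|\asymp t^{-1/(2n-2)}\qquad(t\to\infty).$$

*Proof. Step 1: two polynomials.* Let $k=n-1$, $\vartheta=\arccos(\lambda/\rho)\in(0,\pi/2)$, and $\varepsilon=1-\cos(\vartheta/k)$. With the Chebyshev polynomial $T_k(\cos\omega)=\cos k\omega$, define
$$a(s)=(s-1)^nT_k\Big(1+\frac\varepsilon{s-1}\Big),\qquad b(s)=(s-1)^k\Big[\rho T_k\Big(1+\frac\varepsilon{s-1}\Big)-\lambda\Big].$$
These are monic polynomials of degrees $n$ and $k$, and
$$\rho a(s)-(s-1)b(s)=\lambda(s-1)^n.\tag{4.1}$$

The function $s(\omega)=1-\varepsilon/(1-\cos\omega)$ is increasing on $(0,\pi)$ and less than $1$. The roots of $a$ are $1$ and $a_i=s((i-\frac12)\pi/k)$, $1\le i\le k$. The roots of $b$ are
$$b_i=s\Big(\frac{(i-1)\pi+\vartheta}k\Big)\quad(i\text{ odd}),\qquad b_i=s\Big(\frac{i\pi-\vartheta}k\Big)\quad(i\text{ even}).$$
All these roots are distinct, and
$$a_2<b_2<a_4<b_4<\cdots<1,\qquad0=b_1<a_1<b_3<a_3<\cdots.$$

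*Step 2: the data.* By interlacing, each of
$$G_1(s)=\frac1{s-1}\prod_{i\text{ even}}\frac{s-b_i}{s-a_i},\qquad G_2(s)=\frac1s\prod_{i\text{ odd}}\frac{s-b_i}{s-a_i}$$
has simple positive poles, with positive residues that sum to one. In $G_2$, the factor $s-b_1$ cancels $1/s$. Together they have $n$ poles.

Choose a symmetric positive definite matrix $B_j$ whose squared eigenvalues are the poles of $G_j$ and whose orthonormal eigenvectors have squared first coordinates equal to the residues. Then $G_j(s)=e_1^T(sI-B_j^2)^{-1}e_1$. Set
$$M=B=\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix},\qquad Y(z)=B+zE,\qquad E=e_1e_1^T.$$
The Schur complement of $sI-B_2^2$ in $sI-YY^T$ is $sI-B_1^2-z^2sG_2(s)e_1e_1^T$. Consequently,
$$\det(sI-YY^T)=a(s)\big(1-z^2sG_1(s)G_2(s)\big)=a(s)-z^2b(s).\tag{4.2}$$

*Step 3: the minimizer.* By (4.1), the roots $s\ge1$ of (4.2) are the solutions of
$$\rho z^2=(s-1)+\lambda\frac{(s-1)^n}{b(s)}.$$
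The last term vanishes at $s=1$ and has positive derivative for $s>1$, because all $b_i<1$. Hence there is exactly one root $s=s_z\ge1$, and it is simple. Thus $\sigma_1(Y(z))^2=s_z>\sigma_2(Y(z))^2$ for every $z$, and
$$\varphi(z)-\varphi(0)=\frac{\rho z^2-(s_z-1)}{2\rho}=\frac{\lambda(s_z-1)^n}{2\rho\,b(s_z)}.$$
So $z=0$ is the only critical point of $\varphi$ and its unique minimizer. It has type $2n$, since $s_z-1\sim\rho z^2$. Lemma 4.1 gives the assertion about $X^*$.

*Step 4: the iteration map.* Let $\mathcal O$ be the set of $U$ for which $\hat Y(U)$ has $\sigma_1>\sigma_2$ and has leading singular vectors $u,v$ with $(u_1,v_1)\ne(0,0)$. This set is open and its complement is null. On $\mathcal O$, the iteration map and its derivative are
$$T(U)=R\big[\gamma\mathscr P_\Omega U+\mathscr P_1(\hat Y(U))\big],\qquad T'(U)=RJW,\qquad J=\gamma\mathscr P_\Omega W^{-1}+\Pi.$$
Let $P_{\rm tan}$ be the projector onto the tangent space of the rank-one manifold at $\mathscr P_1(\hat Y(U))$. By Lemma 2.1(iii),
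$$J\succeq\gamma\mathscr P_\Omega+\tfrac12P_{\rm tan}\succ0.\tag{4.3}$$
Strict positivity holds because $E$ spans the kernel of $\mathscr P_\Omega$, and $P_{\rm tan}E=0$ would force $u_1=v_1=0$.

Thus $T$ is a local diffeomorphism on $\mathcal O$, and preimages of null sets are null. In particular, almost every orbit stays in $\mathcal O$.

The map $T$ is also injective on $\mathcal O$. Indeed, as a function of $WU$, the map $R^{-1}T$ is the gradient of a convex function, with Hessian $J$ on $W\mathcal O$. Equal gradients at two points would make that function affine on the segment joining them, contrary to (4.3).

*Step 5: other limits.* By Theorems 3.1 and 3.2, every run converges to some $\bar X\in\mathscr P_1(\hat Y(\bar X))$. This point is nonzero because $B\ne0$. Put $z=\bar X_{11}$ and $Y=Y(z)$. From $\eta(\bar X)=0$ we get $\bar X=(\sigma/\rho)uv^T$ for a singular triple $(\sigma,u,v)$ of $Y$, and
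$$\hat Y(\bar X)=\bar X+\delta(Y-\sigma uv^T).$$
We have $(u_1,v_1)\ne(0,0)$. Otherwise $\sigma$ would be a singular value of $Y(z')$ for all $z'$, and (4.2) would give a common root of $a$ and $b$.

If $\sigma=\sigma_1(Y)$, then $\varphi'(z)=z-\sigma u_1v_1/\rho=0$, so $z=0$ and $\bar X=X^*$. Suppose instead that $\sigma<\sigma':=\sigma_1(Y)$. The two largest singular values of $\hat Y(\bar X)$ are then $\sigma/\rho\ge\delta\sigma'$. For a small open ball around $\bar X$, let $\mathcal S$ be the Borel set of starting points whose orbits stay in $\mathcal O$ and have all $U^t,V^t$ in the ball. We show that $\mathcal S$ is null.

*Case 1: $\sigma/\rho>\delta\sigma'$.* Here $\bar X\in\mathcal O$, and $\Pi$ has the eigenvalue
$$\frac1{1-\delta\rho\sigma'/\sigma}>\frac1{1-\delta\rho}.$$
Hence $W^{-1}-\Pi$ has a negative eigenvalue. The operator $T'(\bar X)$ is similar to $I-WR(W^{-1}-\Pi)$, and $WR\succ0$. It therefore has an eigenvalue greater than one, and Lemma 2.3(iii) applies.

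*Case 2: $\sigma/\rho=\delta\sigma'$.* Since $V^t$ stays near $\bar X$, (4.3) gives $J\succeq cI$ on $\mathcal S$, with $c$ independent of the small radius. As the radius tends to zero, the eigenvalue $\sigma_1/(\sigma_1-\sigma_2)$ of $\Pi$ tends to infinity uniformly on $\mathcal S$. So $\det T'\ge2$ on $\mathcal S$ for a small ball. Injectivity and $T(\mathcal S)\subset\mathcal S$ give
$$2\operatorname{vol}\mathcal S\le\operatorname{vol}T(\mathcal S)\le\operatorname{vol}\mathcal S<\infty,$$
and again $\mathcal S$ is null.

Countably many of these balls cover all possible limits other than $X^*$. An orbit in $\mathcal O$ that violates (3.7) must therefore enter one of countably many null sets: a set $\mathcal S$, or the exceptional set of Theorem 3.3. By Step 4, the starting points of such orbits form a null set. □

For example, $n=2$ and $\lambda=1$ give the data $\begin{pmatrix}?&1\\1/\sqrt2&0\end{pmatrix}$, on which the error has order $t^{-1/2}$.

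### 4.2. General sampling

The next identity shows that the regularization term allows a rank-one instance to impose quadratic equations exactly.

**Lemma 4.2.** *Let $\lambda,\tau>0$, let $A$ be a matrix with $m$ columns, and let $S_1,\dots,S_k\subset\{1,\dots,m\}$. For unit vectors $u\in\mathbb R^m$, put*
$$\Theta(u)=\|Au\|^2+\lambda\sum_{i=1}^k\frac{(\|u_{S_i}\|^2-\tau)^2}{\lambda+\|u_{S_i}\|^2}.$$
*There are an instance of size $m\times(m+\sum_i|S_i|)$, a number $f_0$, and an odd, analytic, nowhere vanishing map $v(u)$ such that*
$$f(uv^T)=f_0+\frac12\Theta(u)+\frac12\sum_j(\lambda+\|u_{\Omega_j}\|^2)(v_j-v_j(u))^2.\tag{4.4}$$
*Here $\Omega_j$ is the set of observed rows in column $j$.*

*Proof.* For each $i$ and each $l\in S_i$, create a column $(\lambda+\tau)e_l$ that is observed exactly on $S_i$. Let $P_{S_i}$ be the coordinate projector, and choose $\mu$ so that
$$Q=\mu I-A^TA-\lambda\sum_iP_{S_i}\succ0.$$
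Add $m$ fully observed columns forming a matrix $M_0$ with $M_0M_0^T=\rho Q$.

Denote all the columns by $m_j$, and put $v_j(u)=\langle m_j,u\rangle/(\lambda+\|u_{\Omega_j}\|^2)$. The vector $v(u)$ is nonzero because $M_0$ has full row rank. Completing the square in each $v_j$ produces the last sum in (4.4). The remaining terms are
$$\frac12\|B\|^2-\frac12\Big[u^TQu+\sum_i\frac{(\lambda+\tau)^2\xi_i}{\lambda+\xi_i}\Big],\qquad\xi_i=\|u_{S_i}\|^2.$$
The identity
$$\frac{(\lambda+\tau)^2\xi}{\lambda+\xi}=\lambda\xi+\tau^2-\frac{\lambda(\xi-\tau)^2}{\lambda+\xi}$$
shows that the bracket equals $\mu+k\tau^2-\Theta(u)$. Take $f_0=\frac12(\|B\|^2-\mu-k\tau^2)$. □

**Theorem 4.2.** *(Universality at rank one) Let $\lambda>0$.*

(i) *For real quadratic forms $q_1,\dots,q_k$ on $\mathbb R^d$, there are an instance of size $(k+1)d\times2(k+1)d$ and a number $f_0$ such that $f\ge f_0$ on $\mathscr C(1)$, and $\{X\in\mathscr C(1):f(X)=f_0\}$ is homeomorphic to the common zero set of the forms in $\mathbb{RP}^{d-1}$. Consequently, every nonempty real projective algebraic set is homeomorphic to the solution set of a rank-one instance.*

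(ii) *For each fixed rational $\lambda>0$, it is $\exists\mathbb R$-complete to decide, given $\Omega$ and rational $M$ and $f_0$, whether $\min_{\mathscr C(1)}f\le f_0$.*

*Proof.* (i) Scale the forms so that $\|x\|^2+q_i(x)$ is positive definite, and write it as $\|L_ix\|^2$. Split $u$ into blocks $u^0,\dots,u^k$. Apply Lemma 4.2 with these $k+1$ blocks as the sets, with $\tau=1/(k+1)$, and with $Au=(u^i-L_iu^0)_{i=1}^k$.

Then $\Theta(u)=0$ exactly when $u=(x,L_1x,\dots,L_kx)$ with $\|x\|^2=\tau$ and $q_i(x)=0$ for all $i$. By (4.4), the map $[x]\mapsto uv(u)^T$ sends the projective zero set onto the stated level set. It is continuous and injective on a compact set, and hence a homeomorphism. Finally, a Veronese embedding turns any projective algebraic set into an intersection of quadrics.

(ii) Membership follows by writing $X=uv^T$. Schaefer [21] proved that it is $\exists\mathbb R$-complete to decide whether rational polynomials of degree at most two have a common zero in the unit ball. Homogenize them with a variable $x_0$, and add the equation $x_0^2=\|x\|^2+y^2$. This gives an equivalent question about a nontrivial common zero of quadratic forms.

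It remains to make the construction in (i) rational. The proofs allow $L_i$ to have extra rows and $M_0$ to have extra columns. A positive definite rational matrix has a rational $LDL^T$ factorization, computable in polynomial time. Each pivot $a/b=ab/b^2$ is a sum of polynomially many rational squares, read off from the binary expansion of $ab$. This yields rational $L_i$, $M_0$, and $f_0$ in polynomial time. □

**Theorem 4.3.** *(Exponentially small rate exponent) Let $\lambda>0$, $r\ge1$, and $n\ge r+4$, and put $k=\lfloor(n-r)/4\rfloor$. There is an $n\times n$ instance with a unique minimizer $X^*$, of rank $r$ and type $2^{k+1}$. Under Assumption 3.1, for almost every $U^1$ in a neighborhood of $X^*$,*
$$\|V^t-X^*\|\asymp t^{-1/(2^{k+1}-2)}\qquad(t\to\infty).$$

*Proof.* We first construct a rank-one instance of size $(2k+1)\times(4k+1)$. Write $u=(u_0,x_1,y_1,\dots,x_k,y_k)$ and $\xi_i=x_i^2+y_i^2$. Apply Lemma 4.2 with the $k$ coordinate pairs as the sets, with $\tau=1/(k+1)$, and with the rows of $A$ given by
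$$\ell_i(u)=u_0-x_i-y_{i+1}\quad(1\le i\le k),\qquad y_{k+1}:=0.$$
If $\Theta(u)=0$, then all $\xi_i=\tau$, and so $u_0^2=\tau$. The equation $\ell_k=0$ gives $x_k=u_0$ and $y_k=0$. Backward induction gives $x_i=u_0$ and $y_i=0$ for all $i$. Thus $\Theta$ has exactly two zeros $\pm u^*$, where $u_0^*>0$, and they define the same matrix.

Near $u^*$, the functions
$$s=y_1,\qquad w=(\xi_1-\tau,\dots,\xi_k-\tau,\ell_1,\dots,\ell_{k-1})$$
form a chart of the sphere. Indeed, a tangent vector annihilated by their differentials has all $dx_i=0$, then $du_0=0$, and then all $dy_i=0$.

On the curve $w=0$, we have $u_0-x_i=\sqrt\tau-\sqrt{\tau-y_i^2}\asymp y_i^2$. Hence $\ell_k(s,0)\asymp s^{2^k}$. Since $\ell_k(s,w)=\ell_k(s,0)+O(\|w\|)$,
$$\Theta\asymp\|w\|^2+\ell_k^2\asymp\|w\|^2+s^{2^{k+1}}.$$
By (4.4) and Lemma 2.2, the unique minimizer has type $2^{k+1}$.

To reach rank $r$ and size $n\times n$, replace $B$ by $B\oplus\beta I_{r-1}$, where $\beta>0$ and $\lambda\beta^2>\rho\|B\|^2$. Pad with zero rows and columns, and observe every new entry. Let $\varphi$ and $\tilde\varphi$ be the reduced functions of the old and new instances, and put $c_0=\lambda(r-1)\beta^2/(2\rho)$.

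If $\|B+Z\|<\beta$, then $\tilde\varphi(Z)=\varphi(Z)+c_0$. Otherwise, both $\varphi(Z)$ and $\tilde\varphi(Z)-c_0$ are at least
$$\frac\lambda{2\rho}\|B+Z\|^2>\frac12\|B\|^2\ge\varphi(0).$$
Thus the two functions have the same unique minimizer $Z^*$, of the same type. The $r$-th and $(r+1)$-st singular values of the new completed matrix are $\sigma_1(B+Z^*)>\sigma_2(B+Z^*)$. Lemma 4.1 and Theorem 3.3 complete the proof. □

## 5. Conclusions

Under Assumption 3.1, we determined how far the convergence result of [1] can be made quantitative on model (1.1). For rank one and one missing entry, the best uniform rate exponent is exactly $1/(2n-2)$. For fixed rank and general sampling, it is $2^{-\Theta(n)}$, and the model is universal already at rank one. Neither the parameter $\alpha$ nor a condition number arbitrarily close to one changes these exponents.

The lower bounds are asymptotic and allow noisy data. They do not address noiseless random instances, or the large initial steps used in the experiments of [1]. The exact exponent for two or more missing entries, and for one missing entry at higher rank, is not determined here.
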